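# Passive and Active Testing of Homomorphisms Over All Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive tester sees the values of a function at random points. An active tester sees $s$ random points and chooses which of them to have labelled. We study both models for homomorphisms from a finite group $G$ to a finite group $H$, under the uniform distribution and with error parameter $1/|G|\le\varepsilon\le 1/10$. For every $G$, we show that the passive query complexity for the hardest range $H$ is $\Theta(E(G)+\varepsilon^{-1})$, where $E(G)$ is the expected number of random elements needed to generate $G$. The upper bound was known. Our lower bound holds for the symmetric group of degree $2|G|$ and uses the classification of finite simple groups. For this range, active testing saves at most a factor of $O(\log s)$. For $p$-groups $G$ and the hardest range, we determine the trade-off between samples and queries up to constant factors. Finally, for each fixed nontrivial $H$, the passive query complexity is $\Theta(\log|\mathrm{Hom}(G,H)|+\varepsilon^{-1})$, and with enough samples active testing reduces the first term by a factor of $\log s$ for all $G$ if and only if $H$ is abelian.

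**Keywords:** active property testing, passive property testing, homomorphisms, random generation of finite groups

## 1 Introduction

A tester that is meant to be run before a learning algorithm should make do with the learner's data. This leads to two models. In *passive* testing the data are labelled random points. In *active* testing, due to Balcan, Blais, Blum, and Yang [4], the random points come unlabelled and the tester pays only for the labels it requests.

Mehrabian [17] showed that, for constant $\varepsilon$, testing linear functions from $\mathbb Z_2^n$ to $\mathbb Z_2$ takes $\Theta(n)$ labels passively, and $\Theta(n/\log n)$ labels actively from a sample of polynomial size. Alon, Hod, and Weinstein [1] also obtained these bounds. With unrestricted queries, the linearity test of Blum, Luby, and Rubinfeld works for any two finite groups [8, 6], and Mehrabian asked for versions of his two theorems in that generality. One would like to know what takes the place of the dimension $n$, and when the logarithmic saving survives.

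Goldreich and Ron [11] gave a passive tester with $O(\log|G|+\varepsilon^{-1})$ labels. Kelman, Meir, Nayak, and Raskhodnikova [14] improved this to $O(E(G)+\varepsilon^{-1})$, where $E(G)$ is the expected number of independent uniform elements that must be drawn to generate $G$. This was known to be tight in special cases, such as $G=\mathbb Z_2^n$ and groups with bounded $E(G)$. They asked whether every $G$ has a range $H$ for which their bound is tight [14, Section 1.4]. Our first theorem says that for passive testers it does.

**Theorem 1.** *Let $G$ be a finite group and let $1/|G|\le\varepsilon\le1/10$. The query complexity for passive testing of homomorphisms from $G$ to $H$, maximized over finite groups $H$, is $\Theta(E(G)+\varepsilon^{-1})$. The implied constants are absolute, and the lower bound holds for $H=\mathrm{Sym}(2|G|)$.*

The dimension of $\mathbb Z_2^n$ has another natural analogue, the least size $d(G)$ of a generating set, and the two can be far apart. For large $m$, the direct product of $m!/8$ copies of the alternating group $A_m$ has $d(G)=2$ and $E(G)=\Theta(m)$ [13, 12]. Passing from $d(G)$ to $E(G)$ requires a new kind of hard instance. The group just mentioned has no nontrivial abelian quotient. Nevertheless, we show that with high probability *every* assignment of bits to a small random sample extends to a homomorphism on the subgroup that the sample generates. So the tester cannot detect a random bit attached to each value.

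We turn to active testing. Call a sequence in $G$ *redundant* if one of its terms lies in the subgroup generated by the others. Let $\rho_s(G)$ be the least $q$ such that, with probability at least $1/10$, a sequence of $s$ independent uniform elements has a redundant subsequence of length at most $q$. Put $\rho_s(G)=\infty$ if there is no such $q$.

**Theorem 2.** *Let $G$ be a finite group and let $0<\varepsilon\le 1/10$. The following hold with absolute constants.*

*(a) Every active tester for homomorphisms from $G$ to $\mathrm{Sym}(2|G|)$ with $s$ samples and $q$ queries satisfies $q\log(2s/q)=\Omega(E(G))$.*

*(b) If $\rho_s(G)<\infty$, then for every finite $H$ there is an active tester for homomorphisms from $G$ to $H$ with $O(s+\varepsilon^{-1})$ samples and $O(\rho_s(G)+\varepsilon^{-1})$ queries. Moreover, $\rho_s(G)=O(1+\log|G|/\log s)$ for $s\ge(2+\log|G|)^2$.*

*(c) If $G$ is a $p$-group of order at least $1000$, then every active tester for homomorphisms from $G$ to $\mathrm{Sym}(p|G|)$ with $s$ samples makes at least $\rho_s(G)$ queries.*

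Thus, for the hardest range, no finite group allows more than the logarithmic saving found for $\mathbb Z_2^n$. For groups that are not $p$-groups, our bounds on the active query complexity may differ by a factor of $O(\log s)$.

The ranges above grow with $G$. When the range is fixed, as it is for Boolean functions, there is a dichotomy.

**Theorem 3.** *Fix a nontrivial finite group $H$, on which all constants below may depend. For a finite group $G$, let $\ell=\log|\mathrm{Hom}(G,H)|$ and $1/|G|\le\varepsilon\le1/10$.*

*(a) For every $G$, the passive query complexity is $\Theta(\ell+\varepsilon^{-1})$, and every active tester with $s$ samples and $q$ queries satisfies $q\log(2s/q)=\Omega(\ell)$.*

*(b) If $H$ is abelian, there is a constant $C$ such that for every $G$ and every $s\ge C(\ell^2+\varepsilon^{-1})$, the active query complexity with $s$ samples is $\Theta(\ell/\log s+\varepsilon^{-1})$.*

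*(c) If $H$ is not abelian, there are groups $G$ with arbitrarily large $\ell$ for which every active tester with at most $2^\ell$ samples makes $\Omega(\ell)$ queries.*

All lower bounds allow adaptivity and two-sided error. Theorems 1 and 2(a) depend on the classification of finite simple groups, both directly and through results in [2, 12, 16]. The other results do not.

Section 2 fixes the definitions, and Section 3 collects what we need from standard testing. Theorems 1, 2, and 3 are proved in Sections 4, 5, and 6. Section 7 lists open questions.

## 2 The Models

Groups are finite unless stated otherwise, and logarithms are to base 2. For $f,g:G\to H$, let $\mathrm{dist}(f,g)$ be the fraction of points at which they differ. We call $f$ *$\varepsilon$-far* if its distance from every member of $\mathrm{Hom}(G,H)$ exceeds $\varepsilon$. Two distinct homomorphisms agree on a proper subgroup, so their distance is at least $1/2$. Testers know $G$, $H$, and $\varepsilon$, and we do not restrict their running time.

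**Definition 1 (Active and Passive Testing [4]).** *An* active tester *with $s$ samples and $q\le s$ queries receives independent uniform elements $X_1,\dots,X_s$ of $G$, and adaptively asks for at most $q$ of the values $f(X_j)$. It must accept each homomorphism, and reject each $\varepsilon$-far function, with probability at least $2/3$. A* passive tester *is one with $q=s$.*

An *$(s,q)$-tester for $(G,H)$* is an active tester with $s$ samples and $q$ queries for $\varepsilon=1/10$. A tester for any smaller $\varepsilon$ qualifies. The range is always nontrivial, so far functions exist and $q\ge1$. We may assume that the tester queries exactly $q$ distinct positions. Throughout, we write
$$\Lambda:=q\log(2s/q),\qquad\text{so that}\qquad 1\le q\le\Lambda\quad\text{and}\quad\binom sq\le\Big(\frac{es}{q}\Big)^q\le4^\Lambda .$$
A passive tester has $\Lambda=q$.

## 3 Standard Testing

For $f:G\to H$, let $\delta(f)$ be the fraction of pairs $(x,y)$ with $f(x)f(y)\ne f(xy)$.

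**Theorem 4 ([8, 6]).** *If $\delta(f)<1/6$, then $f$ is within distance $2\delta(f)$ of a homomorphism.*

Conversely, a function within distance $\varepsilon$ of a homomorphism has $\delta(f)\le3\varepsilon$. This lets us show that a random function is far without counting homomorphisms.

**Lemma 1.** *Let $|G|\ge1000$. Let $f:G\to H$ be a random function whose values are independent, with $\mathbb P[f(x)=h]\le1/2$ for all $x,h$. Then $f$ is $\frac1{10}$-far with probability at least $0.99$.*

*Proof.* If $x,y\neq1$, then $f(xy)$ is independent of $(f(x),f(y))$. Hence $\mathbf E[\delta(f)]\ge0.49$. Changing one value of $f$ changes $\delta(f)$ by at most $3/|G|$. By the bounded differences inequality,
$$\mathbb P[\delta(f)\le0.3]\le\exp(-2\cdot0.19^2\,|G|/9)<0.01 .\qquad\square$$

The next lemma is the form of Yao's principle that we use.

**Lemma 2.** *Let $F_1$ be a random homomorphism, and let $F_0$ be a random function that is $\frac1{10}$-far with probability at least $0.99$, both independent of the sample. Suppose that with probability at least $0.9$ over the sample, every deterministic $q$-query strategy accepts $F_0$ and $F_1$ with probabilities differing by at most $0.01$. Then there is no $(s,q)$-tester for $(G,H)$.*

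*Proof.* The overall acceptance probabilities differ by at most $0.11$. For a tester they would differ by at least $1/3-0.01$. □

*Remark 1.* For $1/|G|\le\varepsilon\le1/10$, every tester makes $\Omega(1/\varepsilon)$ queries, by the usual argument. Change the trivial homomorphism on a random set of $\lfloor\varepsilon|G|\rfloor+1\le2\varepsilon|G|$ points. The result is $\varepsilon$-far, and $q$ queries find a changed point with probability at most $2\varepsilon q$.

## 4 Passive Testing

We first recall the upper bound in Theorem 1, which is the learn-and-check tester of [11, 14]. We give it in a form that also serves for Theorem 3. Let $\ell=\log|\mathrm{Hom}(G,H)|$.

**Algorithm 1** Passive tester for homomorphisms from $G$ to $H$

1. Draw $\min\{\lceil8E(G)\rceil,\lceil2\ell\rceil+3\}$ labelled points.
2. If no homomorphism fits the labels, reject. If more than one does, accept.
3. Compare the homomorphism that fits with $f$ on $\lceil2/\varepsilon\rceil$ new labelled points. Accept if they always agree, and reject otherwise.

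Homomorphisms are always accepted. With probability at least $7/8$, no two homomorphisms agree on all points of line 1. This follows from Markov's inequality for the first sample size, and from a union bound over pairs for the second. So an $\varepsilon$-far function is accepted with probability at most $1/8+e^{-2}<1/3$.

By Remark 1, the following proposition completes the proof of Theorem 1.

**Proposition 1.** *If there is an $(s,q)$-tester for $(G,\mathrm{Sym}(2|G|))$, then $E(G)=O(\Lambda)$.*

Our starting point is a description of $E(G)$ due to Jaikin-Zapirain and Pyber. A non-abelian chief factor $A$ of $G$ is a direct power of a non-abelian simple group. Let $\deg(A)$ be the least degree of a faithful transitive action of $A$. Let $\mathrm{rk}_A(G)$ be the largest $k$ such that some quotient of $G$ has $k$ distinct minimal normal subgroups isomorphic to $A$. Define
$$\beta(G):=\max_A\frac{\log \mathrm{rk}_A(G)}{\log\deg(A)},$$
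where $A$ runs over the non-abelian chief factors, and put $\beta(G)=0$ if there are none.

**Theorem 5 ([12, Theorem 1]).** *For every finite group $G$ we have $E(G)=O(d(G)+\beta(G))$.*

The result in [12] bounds the least $\nu$ such that $\nu$ random elements generate $G$ with probability at least $1/e$. Independent repetition gives $E(G)\le e\nu$. We bound $d(G)$ and $\beta(G)$ separately, using two different hard instances.

### 4.1 Independent Homomorphisms

Call $\varphi_1,\dots,\varphi_M\in\mathrm{Hom}(G,H)$ a *$t$-independent family* if $t\le M$ and there are subgroups $R\le G$ and $1\ne N\le H$ such that
$$(\varphi_{i_1},\dots,\varphi_{i_t})(R)=N^t\qquad\text{for all distinct }i_1,\dots,i_t .$$
For $x\in G$ let $Y(x)=\bigcup_i\varphi_i(x)N$. This set depends only on the coset $xR$. The *width* of the family is $B=\max_x|Y(x)|$, so $2\le B\le|H|$.

The next proof combines concentration of label frequencies with a union bound over query sets, as in the lower bounds for dictators [4] and $k$-linear functions [1].

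**Lemma 3.** *Let $|G|\ge1000$ and let $t\ge2$ be even. Suppose $\mathrm{Hom}(G,H)$ contains a $t$-independent family of size $M$ and width $B$. If*
$$B^q\le\frac{M^{1/4}}{100}\qquad\text{and}\qquad\binom sq B^q\Big(\frac t{\sqrt M}\Big)^{t/2}\le\frac1{100},\tag{1}$$
*then there is no $(s,q)$-tester for $(G,H)$. In particular, if $t=2$ and such a tester exists, then $M\le B^{44\Lambda}$.*

*Proof.* Choose $i\in[M]$ uniformly. Let $F_1=\varphi_i$, and let $F_0(x)=\varphi_i(x)\eta(x)$, where the $\eta(x)$ are independent and uniform in $N$. Lemma 1 applies to $F_0$ conditionally on $i$.

Write $X_j=g_jr_j$, where $g_j$ is a fixed representative of the coset $X_jR$, and condition on all the $g_j$. The $r_j$ are then independent and uniform in $R$. For a set $I\subseteq[s]$ of size $q$ and $y\in\prod_{j\in I}Y(g_j)$, let
$$Z_{I,y}=\big|\{i:\varphi_i(X_j)=y_j\text{ for all }j\in I\}\big| .$$
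This is a sum of $M$ indicators that are $t$-wise independent. Its mean is
$$\mu_{I,y}=|N|^{-q}\,\big|\{i:y_j\in\varphi_i(g_j)N\text{ for all }j\in I\}\big| .$$
Its $t$-th central moment is the same as for fully independent indicators. Integrating Hoeffding's inequality, as in [5], bounds this moment by $2(t/2)!\,(M/2)^{t/2}\le(tM)^{t/2}$. Therefore
$$\mathbb P\big[|Z_{I,y}-\mu_{I,y}|\ge M^{3/4}\big]\le(t/\sqrt M)^{t/2}.$$
By (1), with probability at least $0.99$ we have $|Z_{I,y}-\mu_{I,y}|<M^{3/4}$ for all $I$ and $y$. Fix a sample for which this holds.

If $q\ge2$, the sample points are distinct. Indeed, suppose $X_j=X_{j'}$ with $j\ne j'$, and take $I$ containing $j$ and $j'$. The vectors $y$ with $y_j\ne y_{j'}$ all have $Z_{I,y}=0$, while their means add up to at least $M/2$. This contradicts $B^qM^{3/4}\le M/100$.

It follows that the labels at the positions in $I$ equal $y$ with probability $Z_{I,y}/M$ under $F_1$, and with probability $\mu_{I,y}/M$ under $F_0$. A deterministic strategy is a decision tree with at most $B^q$ reachable leaves, and reaching a leaf is an event of this form. So its two acceptance probabilities differ by at most $B^qM^{-1/4}\le0.01$, and Lemma 2 applies.

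Finally, if $t=2$ and (1) fails, then $M^{1/4}\le200\cdot4^\Lambda B^q\le B^{11\Lambda}$. □

The theory of crown-based powers supplies such families.

**Lemma 4.** *Let $d=d(G)\ge4$. For some quotient $L$ of $G$ and some $B\ge 2$, the set $\mathrm{Hom}(G,L)$ contains a $2$-independent family of width $B$ and size at least $B^{d-3}$.*

*Proof.* Independent families pull back from quotients, so we may assume that every proper quotient of $G$ is generated by $d-1$ elements. By Dalla Volta and Lucchini [9], there is then a group $L$ with a unique minimal normal subgroup $A$, which is non-abelian or complemented, such that for some $k$,
$$G\cong L_k:=\{(x_1,\dots,x_k)\in L^k:x_1\equiv\dots\equiv x_k\pmod A\}.$$
We take $R=A^k$ and $N=A$. Our homomorphisms will agree modulo $A$, so the width will be $|A|$.

Suppose $A$ is non-abelian. Lucchini and Thakkar [16, Proposition 6] show that if $L_k$ is generated by $m\ge2$ elements modulo a minimal normal subgroup, and $8/5+\log_{|A|}k\le m$, then $L_k$ is generated by $m$ elements. Taking $m=d-1$ gives $k\ge|A|^{d-3}$. The $k$ coordinate projections form the required family.

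Suppose $A$ is abelian. Then $L=A\rtimes T$ and $G=A^k\rtimes T$, where $T$ acts faithfully and irreducibly on $A$. Let $F$ be the field $\mathrm{End}_T(A)$. Fix $d-1$ generators of $G$ modulo the last copy of $A$. Each of their $|A|^{d-1}$ lifts generates a proper subgroup, which must be a complement to that copy. Distinct lifts give distinct complements. Hence the group of cocycles $Z^1(A^{k-1}\rtimes T,A)$ has at least $|A|^{d-1}$ elements.

A cocycle is determined by its restriction to $A^{k-1}$, which is a $T$-homomorphism, and its restriction to $T$. Aschbacher and Guralnick [2] proved that $|H^1(T,A)|<|A|$ for faithful irreducible modules, so $|Z^1(T,A)|\le|A|^2$. Consequently $|F|^{k-1}\ge|A|^{d-3}$. For $\lambda\in F^{k-1}$ define
$$\varphi_\lambda(a_1,\dots,a_k;\tau)=\Big(a_k+\sum_{i<k}\lambda_ia_i\,;\ \tau\Big).$$
Any two of the vectors $(\lambda,1)$ are linearly independent over $F$, so these homomorphisms form a $2$-independent family. □

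### 4.2 Homomorphisms Defined Only on the Sample

Let $p$ be a prime. Call a sequence $(x_1,\dots,x_q)$ in $G$ *$p$-free* if for every $(b_1,\dots,b_q)\in\mathbb Z_p^q$ there is a homomorphism $\langle x_1,\dots,x_q\rangle\to\mathbb Z_p$ sending each $x_j$ to $b_j$. These homomorphisms need not extend to $G$. A symmetric range hides this failure from the tester.

**Lemma 5.** *Let $|G|\ge1000$. Suppose that with probability at least $0.9$, all subsequences of $(X_1,\dots,X_s)$ of length $q$ are $p$-free. Then there is no $(s,q)$-tester for $(G,\mathrm{Sym}(p|G|))$.*

*Proof.* Let $H=\mathrm{Sym}(G\times\mathbb Z_p)$, and let $\lambda:G\times\mathbb Z_p\to H$ be the left regular representation. Choose a uniform $\tau\in H$ and, independently, a uniform function $\eta:G\to\mathbb Z_p$. Put
$$F_1(x)=\tau\,\lambda(x,0)\,\tau^{-1},\qquad F_0(x)=\tau\,\lambda(x,\eta(x))\,\tau^{-1}.$$
Then $F_1$ is a homomorphism, and Lemma 1 applies to $F_0$ conditionally on $\tau$.

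Let $(x_1,\dots,x_q)$ be $p$-free, let $K$ be the subgroup it generates, and condition on $\eta$. Some homomorphism $\chi:K\to\mathbb Z_p$ agrees with $\eta$ at every $x_j$. Both $x\mapsto\lambda(x,0)$ and $x\mapsto\lambda(x,\chi(x))$ are actions of $K$ on the same set with trivial point stabilizers. Each is therefore a union of the same number of regular orbits, so they are conjugate by some $\sigma\in H$. Since $\tau\sigma$ is uniform in $H$, the vectors $(F_0(x_j))_j$ and $(F_1(x_j))_j$ have the same distribution.

So when all subsequences of length $q$ are $p$-free, each leaf of a decision tree has the same probability under $F_0$ and $F_1$. Now apply Lemma 2. □

To find $2$-free sequences we take signs of permutations of small sets. The next lemma provides the actions. We identify a non-abelian simple group with its group of inner automorphisms.

**Lemma 6.** *There is an absolute constant $C_0\ge2$ with the following property. For every non-abelian simple group $S$, the group $\mathrm{Aut}(S)$ acts on a set $\Omega$ such that $S$ is transitive, $|\Omega|\le\deg(S)^{C_0}$, and the action commutes with a fixed-point-free involution $\iota$ of $\Omega$.*

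*Proof.* We go through the classification, using standard facts on automorphisms and minimal degrees [15, Chapters 2 and 5]. In the first three cases, $\Omega$ consists of ordered pairs of distinct objects, and $\iota$ swaps the two entries.

*Alternating groups $A_m$ with $m\ge7$.* Take the ordered pairs of distinct points. Here $\mathrm{Aut}(S)=\mathrm{Sym}(m)$ and $\deg(S)=m$.

*Classical groups whose natural module $V$ has dimension $m\ge9$, over a field of size $u$.* Here $\deg(S)\ge u^{m/2}$. For symplectic, unitary, and orthogonal groups, take the ordered pairs of non-perpendicular singular points. These form one orbit of $S$. All automorphisms are induced by semisimilarities, which preserve this set.

For linear groups, take the pairs of incident point–hyperplane flags $((P,W),(P',W'))$ with $P\not\subseteq W'$ and $P'\not\subseteq W$. They correspond to decompositions $V=P\oplus P'\oplus(W\cap W')$, so they form one orbit of $S$. Semilinear maps and duality preserve this set. In all these cases $|\Omega|\le u^{4m}$.

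*The other groups of Lie type, including $A_5$ and $A_6$ but not the Tits group.* Take the ordered pairs of trivially intersecting Sylow subgroups in the defining characteristic. This set is invariant under $\mathrm{Aut}(S)$. By the Bruhat decomposition, every pair of such Sylow subgroups is conjugate to $(U,U^w)$, for a fixed Sylow subgroup $U$ and some $w$ in the Weyl group. The intersection $U\cap U^w$ is trivial exactly when $w$ is the longest element. So $S$ is transitive and $|\Omega|\le|S|$. The rank is bounded, so $|S|$ is at most a fixed power of the field size $u$. The Landazuri–Seitz bounds give $\deg(S)\ge cu$ for an absolute $c>0$.

*Sporadic groups and the Tits group.* There are finitely many, so the size of $\Omega$ does not matter. We have $[\mathrm{Aut}(S):S]\le2$. A Sylow $2$-subgroup $P$ of $\mathrm{Aut}(S)$ is not cyclic, so it has a subgroup $P_0\ne P\cap S$ of index two. Then $SP_0=\mathrm{Aut}(S)$. Take $\Omega=\mathrm{Aut}(S)/P_0$ and $\iota(gP_0)=gyP_0$, where $y\in P\setminus P_0$. □

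We also need an elementary bound on minimal degrees.

**Lemma 7.** *For a non-abelian simple group $S$ we have $\deg(S^r)\ge\deg(S)^{r/2}$.*

*Proof.* Let $U$ be a point stabilizer in a faithful transitive action of $S_1\times\dots\times S_r$. Let $U_j$ and $U_j'$ be the projections to $S_j$ of $U\cap(S_1\cdots S_j)$ and $U\cap(S_j\cdots S_r)$. Then $|U|=\prod_j|U_j|=\prod_j|U'_j|$. If $U_j=U_j'=S_j$, then commutators between the two intersections generate $S_j$. This gives $S_j\le U$, contradicting faithfulness. So one of the two products has at least $r/2$ factors coming from proper subgroups, each of index at least $\deg(S)$. □

**Lemma 8.** *If $\beta(G)\ge4C_0\Lambda$, then with probability at least $0.9$, all subsequences of $(X_1,\dots,X_s)$ of length $q$ are $2$-free.*

*Proof.* Let $A=S^r$ attain the maximum defining $\beta(G)$. Some quotient $\bar G$ has distinct minimal normal subgroups $A_1,\dots,A_k$ isomorphic to $A$, where $k\ge\deg(A)^{4C_0\Lambda}$. Being non-abelian, they generate their direct product. Take $\Omega$ and $\iota$ from Lemma 6. By Lemma 7,
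$$|\Omega|^{rq}\le\deg(A)^{2C_0q}\le\sqrt k,\qquad\text{and also}\qquad\sqrt k\ge16^\Lambda.\tag{2}$$

The group $\mathrm{Aut}(A)=\mathrm{Aut}(S)\wr\mathrm{Sym}(r)$ acts on $\Omega\times[r]$, and commutes with $\iota$ acting on the first coordinate. So for each $i\in[k]$, conjugation on $A_i$ gives an action of $\bar G$, and hence of $G$, on $\Omega\times[r]$. Call it the $i$-th action. The factors $A_{i'}$ with $i'\ne i$ act trivially in it.

Fix $\omega\in\Omega$ and let $\Delta=\{\omega,\iota\omega\}\times[r]$. Let $G_i\le G$ be the setwise stabilizer of $\Delta$ in the $i$-th action. Let $\chi_i:G_i\to\mathbb Z_2$ be the homomorphism that gives the parity of the permutation induced on $\Delta$.

Fix $g\in\bar G$, let $a$ be uniform in $A_i$, and consider the $i$-th action. The points $g(\omega,h)$ for $h\in[r]$ lie in different copies of $\Omega$. Since $S$ is transitive, the points $ag(\omega,h)$ have independent uniform first coordinates. Each of the $2^r$ outcomes in $\{\omega,\iota\omega\}^r$ has probability $|\Omega|^{-r}$ and makes $ag$ stabilize $\Delta$. Changing one coordinate of such an outcome multiplies the induced permutation by a transposition. Hence for each $b\in\mathbb Z_2$,
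$$\mathbb P[\,ag\text{ stabilizes }\Delta\text{ and has parity }b\text{ on it}\,]\ge|\Omega|^{-r}.\tag{3}$$

Now condition on the cosets of $A_1\times\dots\times A_k$ that contain the images of the sample points. The image of $X_j$ is then $a_{j1}\cdots a_{jk}g_j$, where $g_j$ is fixed and all the $a_{ji}\in A_i$ are independent and uniform. Fix $I\subseteq[s]$ of size $q$ and $b\in\mathbb Z_2^I$. Let $\mathcal E_i$ be the event that $X_j\in G_i$ and $\chi_i(X_j)=b_j$ for all $j\in I$. When it occurs, $\chi_i$ restricts to a homomorphism on $\langle X_j:j\in I\rangle$ with the prescribed values.

The event $\mathcal E_i$ depends only on $(a_{ji})_{j\in I}$, so these $k$ events are independent. By (2) and (3), each has probability at least $k^{-1/2}$. Thus none occurs with probability at most $\exp(-\sqrt k)$. A union bound over $I$ and $b$ bounds the total failure probability by
$$\binom sq2^q\exp(-\sqrt k)\le8^\Lambda\exp(-16^\Lambda)<0.1 .\qquad\square$$

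*Proof (of Proposition 1).* Since $\Lambda\ge1$, we may assume that $|G|\ge1000$. Every quotient of $G$ embeds in $\mathrm{Sym}(2|G|)$, so Lemmas 3 and 4 give $d(G)\le44\Lambda+3$. Lemmas 5 and 8 give $\beta(G)<4C_0\Lambda$. Now apply Theorem 5. □

## 5 Active Testing

Part (a) of Theorem 2 is Proposition 1.

For part (c), suppose $q<\rho_s(G)$. With probability at least $0.9$, no subsequence of the sample of length $q$ is redundant. By the Burnside basis theorem, a non-redundant sequence in a $p$-group maps to a basis of the Frattini quotient of the subgroup it generates. Such a sequence is therefore $p$-free, and Lemma 5 applies.

The tester for part (b) rests on the following lemma. It says that once short redundant subsequences begin to appear, a constant factor more samples suffice to express *every* element using few sample points.

**Lemma 9.** *Let $\rho=\rho_s(G)<\infty$. Draw $400s$ independent uniform elements of $G$. With probability at least $0.99$, every element of $G$ lies in a subgroup generated by at most $2\rho$ of them.*

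*Proof.* For a sequence $X$, let $W(X)$ be the union of the subgroups generated by at most $\rho-1$ of its terms. Put $\theta=1/(20s)$. Let $X$ be a random sequence of length $s$, and let $X_{-j}$ be $X$ without its $j$-th term.

If $X$ has a redundant subsequence of length at most $\rho$, then $X_j\in W(X_{-j})$ for some $j$. For a fixed $j$, the probability that this holds while $|W(X_{-j})|<\theta|G|$ is at most $\theta$. Since $W(X_{-j})\subseteq W(X)$, we obtain
$$\mathbb P\big[|W(X)|\ge\theta|G|\big]\ge1/10-s\theta=1/20 .$$

Split the first $200s$ elements into $200$ sequences of length $s$. Except with probability $e^{-10}$, one of them gives a set $W$ of density at least $\theta$. Let $W'$ be the union of the translates $Wy$, where $y$ runs over the other $200s$ elements. A fixed element of $G$ lies outside $W'$ with probability at most $(1-\theta)^{200s}\le e^{-10}$. So $|W'|>|G|/2$ except with probability $2e^{-10}$, and in that case $W'W'=G$. □

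We describe the tester for any quotient $\bar G$ of $G$ through which all homomorphisms from $G$ to $H$ factor. Write $\bar x$ for the image of $x$, and assume that $\rho=\rho_s(\bar G)$ is finite. For Theorem 2 we take $\bar G=G$.

**Algorithm 2** Active tester for homomorphisms from $G$ to $H$

1. Draw $X_1,\dots,X_{400s}$. If their images in $\bar G$ fail the conclusion of Lemma 9, accept.
2. For each $z\in\bar G$, fix a word in at most $2\rho$ of the $\bar X_j$ that evaluates to $z$. Let $g(z)$ be the same word evaluated at the $f(X_j)$. Labels are requested only when a value of $g$ is needed.
3. Repeat 200 times: choose uniform $z,u\in\bar G$, and reject if $g(z)g(u)\ne g(zu)$.
4. Draw and query $Y_1,\dots,Y_m$, where $m=\lceil5/\varepsilon\rceil$.
5. Repeat 20 times: choose uniform $J\subseteq[m]$ and $u\in\bar G$, let $z=\prod_{j\in J}\bar Y_j$, and reject if $\prod_{j\in J}f(Y_j)\ne g(zu)g(u)^{-1}$. Both products are in increasing order of $j$.
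6. Accept.

The algorithm uses $400s+m$ samples and at most $1280\rho+m$ queries. If $f$ is a homomorphism, then $g$ is the homomorphism it induces on $\bar G$, and the algorithm accepts.

Suppose $f$ is $\varepsilon$-far. Line 1 accepts with probability at most $0.01$. Condition on a sample for which it does not; this fixes $g$. If $g$ is $\frac1{10}$-far, then $\delta(g)\ge1/20$ by Theorem 4, and line 3 rejects with probability at least $0.99$.

Otherwise $g$ is within distance $1/10$ of some $\varphi\in\mathrm{Hom}(\bar G,H)$. With probability at least $1-e^{-5}$, one of the pairs $(f(Y_j),\varphi(\bar Y_j))$ lies outside the diagonal subgroup $D$ of $H\times H$. In that case the product of the pairs indexed by $J$ lies outside $D$ with probability at least $1/2$. This is the random subproduct argument of [3]: take the first pair outside $D$, fix all the other choices, and observe that including it and omitting it cannot both give a product in $D$.

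For every $z$, we have $g(zu)g(u)^{-1}=\varphi(z)$ with probability at least $4/5$. So each round of line 5 rejects with probability at least $2/5$. Altogether, $f$ is rejected with probability more than $2/3$.

It remains to bound $\rho_s(G)$. If $\binom sk>|G|$, then two different sets of $k$ sample positions have the same ordered product. A position belonging to just one of the sets occurs once in this equation, so the union of the two sets gives a redundant subsequence. For $s\ge(2+\log|G|)^2$, take $k=\lfloor2\log|G|/\log s\rfloor+1\le\sqrt s$. Then $\binom sk\ge s^{k/2}>|G|$, and so
$$\rho_s(G)\le2+\frac{4\log|G|}{\log s}.\tag{4}$$
This proves Theorem 2.

## 6 Testing with a Fixed Range

We now prove Theorem 3. Constants in this section may depend on $H$. The lower bounds come from two constructions of independent families, which we state first and prove afterwards.

**Lemma 10.** *There is $c>0$ such that, whenever $\ell=\log|\mathrm{Hom}(G,H)|$ is large enough, $\mathrm{Hom}(G,H)$ contains a $2$-independent family of size at least $2^{c\ell}$.*

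**Lemma 11.** *Let $H$ be non-abelian and let $n$ be a large multiple of $10$. There is a finite group $G$ with $d(G)\le2n$ such that $\mathrm{Hom}(G,H)$ contains an $n$-independent family of size $2^{n/5}$.*

*Proof (of Theorem 3).* (a) Algorithm 1 gives the upper bound. For the lower bound we may assume that $\ell$ is large, which forces $|G|\ge1000$. Lemmas 3 and 10 give $2^{c\ell}\le|H|^{44\Lambda}$, so $\Lambda=\Omega(\ell)$. Remark 1 supplies the term $\varepsilon^{-1}$.

(b) The lower bound follows from (a) and Remark 1. Let $\bar G$ be the quotient of $G$ by the intersection of the kernels of all homomorphisms to $H$. It is abelian, and its exponent divides the exponent $m$ of $H$. As $H$ contains a copy of $\mathbb Z_m$, we have $|\bar G|=|\mathrm{Hom}(\bar G,\mathbb Z_m)|\le2^\ell$. Run Algorithm 2 with $\lfloor s/800\rfloor$ in place of $s$, and apply (4) to $\bar G$.

(c) Take $G$ from Lemma 11. Then $|G|\ge2^n$ and $n/5\le\ell\le2n\log|H|$. Suppose $s\le2^\ell$ and $q\le n/(100\log|H|)$. With $t=n$ and $M=2^{n/5}$, we have $B^q\le2^{n/100}$ and
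$$\binom sqB^q\Big(\frac t{\sqrt M}\Big)^{t/2}\le2^{\,n^2/50-n^2/20+O(n\log n)}.$$
So (1) holds for large $n$, and Lemma 3 shows that there is no $(s,q)$-tester. □

*Proof (of Lemma 10).* The group $H$ has boundedly many subgroups, each with boundedly many automorphisms. So for some $K\le H$ there are $\Omega(2^\ell)$ homomorphisms of $G$ onto $K$ with distinct kernels. To each such $\varphi$, associate the set $\mathcal N(\varphi)$ of normal subgroups of $G$ containing $\ker\varphi$. These sets are distinct. They all have size $b$, the number of normal subgroups of $K$.

By the sunflower lemma of Erdős and Rado [10], there are $\Omega(2^{\ell/b})$ of these homomorphisms for which all pairwise intersections $\mathcal N(\varphi)\cap\mathcal N(\psi)$ coincide. The least member of such an intersection is $\ker\varphi\cdot\ker\psi$. So this product is the same subgroup $R$ for all pairs. At the cost of another constant factor, we may assume that $\varphi(R)$ is the same subgroup $N$ for all $\varphi$.

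The kernels are distinct and have equal index, so $N\ne1$. For $\varphi\ne\psi$ we have $\varphi(\ker\psi)=\varphi(R)=N$, and hence $(\varphi,\psi)(\ker\psi)=N\times1$. By symmetry, $(\varphi,\psi)(R)=N\times N$. □

*Proof (of Lemma 11).* Let $K$ be a minimal non-abelian subgroup of $H$. It is generated by any two non-commuting elements $a,b$. By the description of such groups due to Miller and Moreno [18], the derived subgroup $N=K'$ is an abelian minimal normal subgroup of $K$.

Let $\Phi$ be the infinite free group on $y_1,\dots,y_n,z_1,\dots,z_n$, and let $M=2^{n/5}$. We construct $\varphi_1,\dots,\varphi_M:\Phi\to K$ such that any $n$ of them jointly map $\Phi'$ onto $N^n$. The lemma then holds with $G=\Phi/\bigcap_i\ker\varphi_i$ and $R=G'$.

First suppose that some $w\in K$ does not centralize $N$. Let each $\varphi_i$ send $z_1$ to $a$, $z_2$ to $b$, the other $z_j$ to $1$, and each $y_j$ to $1$ or $w$. Use a different pattern on the $y_j$ for each $i$. Conjugation through $\varphi_i$ makes $N$ a simple $\Phi$-module $N_i$. These modules are pairwise non-isomorphic, because for any two of them some $y_j$ acts trivially on exactly one. The joint image of $\Phi'$ is a submodule of $\bigoplus_iN_i$ that projects onto each summand. It thus has every $N_i$ as a composition factor, and so it is the whole sum.

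Now suppose that $N$ is central in $K$. Then it has prime order $p$ and is generated by $[a,b]$. Choose independent uniform vectors $u_i,v_i\in\{0,\dots,p-1\}^n$, and set $\varphi_i(y_j)=a^{u_{ij}}$ and $\varphi_i(z_j)=b^{v_{ij}}$. Then
$$\varphi_i([y_j,z_l])=[a,b]^{u_{ij}v_{il}} .$$
It therefore suffices that any $n$ of the matrices $u_iv_i^{\mathsf T}$ be linearly independent over $\mathbb Z_p$.

A dependence with exactly $k\le n$ nonzero coefficients has the form $UDV^{\mathsf T}=0$. Here $U$ and $V$ are the $n\times k$ matrices of the vectors involved, and $D$ is invertible and diagonal. By Sylvester's inequality, $U$ or $V$ has rank at most $k/2$. For $k$ random vectors to have rank at most $k/2$, some $\lfloor k/2\rfloor$ of them must span the others. This has probability at most $2^k(p^{k/2-n})^{k/2}\le2^{k-nk/4}$. Hence a dependence exists with probability at most
$$\sum_{k=1}^n2M^k2^{k-nk/4}=2\sum_{k=1}^n2^{(1-n/20)k},$$
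which is less than $1$ for large $n$. □

## 7 Future Work

For a general group $G$, the hardest range, constant $\varepsilon$, and enough samples to run Algorithm 1, the active query complexity lies between $\Omega(E(G)/\log s)$ and $O(E(G))$. We have determined it for $p$-groups, and (4) shows that the lower end is attained when $\log|G|=O(E(G))$ and $s$ is at least a large multiple of $\log^2|G|$. A formula for all groups remains open. We also do not know how small the range in Theorem 1 can be made, or whether the candidate $H=\mathrm{Aut}(G)$ proposed in [14] works.

Mehrabian [17] conjectured that his bounds for $\mathbb Z_2^n$ hold under every distribution. The active bound does not, by the argument used for random codes in [7]. Take the uniform distribution on $2n$ random vectors. With high probability, every $cn$ of them are linearly independent for some absolute $c>0$, and a random labelling of them is $\frac1{10}$-far from linear. So $\Omega(n)$ queries are needed, however large the sample is. It would be useful to identify the distributions for which the results of this paper remain true.
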